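# A Single-Duality Proof of the Convex Hull Reformulation for Two-Stage Conic Optimization with Zero-One Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convex hull reformulation of Subramanyam, El Tonbari and Kim for Wasserstein distributionally robust two-stage conic programs. The existing proof combines strong duality for the worst-case expectation with strong duality for the second-stage problem. We assume neither result. One system of inequalities bounds both sides of the reformulation from above, and its multipliers bound both sides from below. The multipliers are constructed as infima of ratios, so no separation or minimax theorem is needed. We also give direct proofs of the accompanying penalty reformulation, with an explicit parameter, and of the asymptotic exactness of the relaxations, under a weaker condition on the radius.

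## 1 Motivation

Failures of network components are naturally described by a random vector $\tilde\xi$ with support $\Xi\subseteq\{0,1\}^M$. In a two-stage model, a decision $x\in\mathcal X$ is taken at cost $c(x)$ before the failures are known. Responding to a realization $\xi$ then costs

$$
\mathcal Q(x,\xi)=\inf_{y\in\mathcal Y}\big\{q(\xi)^\top y:\ W(\xi)y\ge T(x)\xi+h(x)\big\}. \tag{1}
$$

Here $\mathcal Y\subseteq\mathbb R^{N_2}$ is a proper cone, $q$ is affine, and $W(\xi)=W_0+\sum_j\xi_jW_j$ has $L$ rows. The set $\mathcal X\subseteq\mathbb R^{N_1}$ is nonempty, convex and compact. The function $c$ and the entries of $T$ and $h$ are real-valued and convex on $\mathcal X$.

Let $\hat{\mathbb P}_N$ be the empirical distribution of observations $\hat\xi^{(1)},\dots,\hat\xi^{(N)}\in\Xi$. Fix a norm $\|\cdot\|$ and a radius $\varepsilon\ge0$. The Wasserstein ball $\mathcal P$ consists of the distributions on $\Xi$ that can be coupled with $\hat{\mathbb P}_N$ at expected distance at most $\varepsilon$. Subramanyam, El Tonbari and Kim [11] study the problem

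$$
\operatorname*{minimize}_{x\in\mathcal X}\ c(x)+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[\mathcal Q(x,\tilde\xi)\big]. \tag{2}
$$

Their main theorem [11, Theorem 2] expresses the worst-case expectation through $N$ linear optimization problems over convex hulls. Their solution method is built on this theorem.

Two kinds of objects underlie the reformulation: worst-case probabilities and second-stage dual solutions. The following example suggests that they can be found together.

**Example 1.** Let $\Xi=\{0,1\}$ with distance $|\cdot|$, and suppose there is no first-stage decision. Let

$$
\mathcal Q(\xi)=\min\{y\ge0:\ y\ge1-6\xi,\ y\ge2\xi\},
$$

so that $\mathcal Q(0)=1$ and $\mathcal Q(1)=2$. With the single observation $0$ and a radius $\varepsilon\in(0,1)$, the worst-case expectation is $1+\varepsilon$. Now consider the inequalities

$$
\sigma\ge y_0,\qquad \sigma+\alpha\ge y_1,\qquad y_0\ge1,\qquad y_1\ge2.
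$$

Adding them with weights $1-\varepsilon,\ \varepsilon,\ 1-\varepsilon,\ \varepsilon$ gives the sharp bound $\alpha\varepsilon+\sigma\ge1+\varepsilon$. The first two weights are the worst-case probabilities. The last two, divided by the first two, are the optimal multipliers of the binding second-stage constraints.

## 2 Direct Approach for Finite Supports

### 2.1 Advantages of dualizing once

The usual derivation works from the outside in. It dualizes the supremum in (2), and then dualizes the problem (1) that remains inside. Each step needs a strong duality theorem.

We instead keep the second-stage decisions as variables, as in Example 1. The radius then appears only in the objective. The constraints are strictly feasible for every radius, including zero, and one set of multipliers suffices.

### 2.2 Contributions

The proof in [11] quotes Wasserstein duality [2, 5] and strong conic duality. The same two-step route is taken for related two-stage models in [3, 6] and, recently, in [9]. For a finite support, the first step can be obtained from linear programming duality. The shortest general proof of that step known to us is due to Zhang, Yang and Gao [12]. It uses Legendre biconjugation, and covers radius zero under an additional continuity condition. With either choice, conic duality is still needed for the second step.

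The closest antecedent of our argument is the "primal worst equals dual best" principle of Beck and Ben-Tal [1]. Zhen, Kuhn and Wiesemann [13] use it to derive distributionally robust duality from a pair of finite convex programs. We borrow from this line of work the idea of enclosing a value between two such programs. We also borrow the device of dividing one multiplier by another, which appears in the construction of worst-case distributions in [8] as well. The system of inequalities we use is essentially the extensive form in [11, Appendix B.1], where it is deduced from Wasserstein duality. Our observation is that this system and its multipliers enclose both sides of the reformulation at once.

The contributions are as follows.

1. We prove [11, Theorem 2] under its original assumptions, for every norm and every $\varepsilon\ge0$. The proof uses one elementary lemma, once.
2. We prove the penalty reformulation [11, Theorem 3] without duality and with an explicit parameter.
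3. We prove the asymptotic exactness result [11, Theorem 5] without a minimax theorem, and weaken its hypothesis $N\varepsilon_N\to0$ to $\varepsilon_N\to0$.

Section 3 states the reformulations and Section 4 treats the relaxations. Appendix A contains the entire proof of the main theorem. The other results, which that proof does not use, are proved in Appendix B.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\mathrm e$ for the all-ones vector and $\mathrm e_j$ for the $j$th unit vector. The dual cone of $\mathcal Y$ is $\mathcal Y^*$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product of matrices. Vector inequalities are componentwise. Results of [11] are numbered as in its version of July 2021.

## 3 Convex Hull Representations

We keep the two standing assumptions of [11].

- **(A1)** For each $\xi\in\Xi$, some $y^+_\xi\in\operatorname{int}\mathcal Y$ satisfies $W(\xi)y^+_\xi>0$.
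- **(A2)** The value $\mathcal Q(x,\xi)$ is finite for all $x\in\mathcal X$ and $\xi\in\Xi$.

For $i\in[N]$, let $\mathcal Z_i$ be the set of $(\xi,\lambda,\Lambda,\tau)\in\Xi\times\mathbb R^L_+\times\mathbb R^{L\times M}\times\mathbb R_+$ such that

$$
\Lambda=\lambda\xi^\top,\qquad \|\xi-\hat\xi^{(i)}\|\le\tau,\qquad q(\xi)-W_0^\top\lambda-\sum_{j\in[M]}W_j^\top\Lambda\mathrm e_j\in\mathcal Y^*.
$$

For $\alpha\ge0$, define

$$
Z_i(x,\alpha)=\sup_{(\xi,\lambda,\Lambda,\tau)\in\operatorname{cl\,conv}\mathcal Z_i}\big\{\langle T(x),\Lambda\rangle+h(x)^\top\lambda-\alpha\tau\big\}. \tag{3}
$$

**Theorem 1 (Convex hull reformulation; [11, Theorem 2]).** *Under (A1) and (A2), for every $x\in\mathcal X$ and $\varepsilon\ge0$,*

$$
\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[\mathcal Q(x,\tilde\xi)\big]=\inf_{\alpha\ge0}\Big\{\alpha\varepsilon+\frac1N\sum_{i=1}^NZ_i(x,\alpha)\Big\}. \tag{4}
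$$

*All extrema in (3) and (4) are attained. In particular, problem (2) has the same optimal value and the same optimal first-stage decisions as*

$$
\operatorname*{minimize}_{x\in\mathcal X,\ \alpha\ge0}\ c(x)+\alpha\varepsilon+\frac1N\sum_{i=1}^NZ_i(x,\alpha).
$$

**Proof.** See Appendix A. ∎

The two duality statements from which [11] starts are now consequences. Write

$$
\mathcal D(\xi)=\{\lambda\in\mathbb R^L_+:\ q(\xi)-W(\xi)^\top\lambda\in\mathcal Y^*\}.
$$

**Corollary 1 (Second-stage and Wasserstein duality).** *For $x\in\mathcal X$ and $\xi\in\Xi$, we have $\mathcal Q(x,\xi)=\max_{\lambda\in\mathcal D(\xi)}(T(x)\xi+h(x))^\top\lambda$. Moreover, the functions in (4) satisfy*

$$
Z_i(x,\alpha)=\max_{\xi\in\Xi}\big\{\mathcal Q(x,\xi)-\alpha\|\xi-\hat\xi^{(i)}\|\big\}.
$$

**Proof.** See Appendix B. ∎

### 3.1 Linearized and penalty reformulations

Two ways of removing the bilinear equation $\Lambda=\lambda\xi^\top$ are proposed in [11]. The first takes a common upper bound $\bar\lambda$ on the sets $\mathcal D(\xi)$, $\xi\in\Xi$, which are compact by Appendix A. For binary $\xi$, the equation is then equivalent to the McCormick inequalities

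$$
0\le\Lambda_{lj}\le\bar\lambda_l\xi_j,\qquad 0\le\lambda_l-\Lambda_{lj}\le\bar\lambda_l(1-\xi_j)\qquad(l\in[L],\ j\in[M]). \tag{5}
$$

The second requires fixed recourse.

- **(A3)** The matrices $W(\xi)=W_0$ and $T(x)=T_0$ are constant.

It replaces (1) by

$$
\mathcal Q^\rho(x,\xi)=\inf_{y\in\mathcal Y,\ z\in[0,1]^M}\Big\{q(\xi)^\top y+\rho\big((\mathrm e-2\xi)^\top z+\mathrm e^\top\xi\big):\ W_0y\ge T_0z+h(x)\Big\}. \tag{6}
$$

**Theorem 2 (Explicit penalty parameter; cf. [11, Theorem 3]).** *Assume (A1)–(A3). Scale a vector $y^+$ from (A1) so that $W_0y^+\ge\pm T_0\mathrm e_j$ for all $j\in[M]$. Then $\mathcal Q^\rho=\mathcal Q$ on $\mathcal X\times\Xi$ whenever $\rho\ge\max_{\xi\in\Xi}q(\xi)^\top y^+$.*

**Proof.** See Appendix B. ∎

The argument is the classical one for exact penalization of a Lipschitz function [4]. Related Lipschitz bounds for conic recourse appear in [3].

For any $\rho$ with $\mathcal Q^\rho=\mathcal Q$, the penalty representation of [11] replaces (3) by

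$$
\begin{aligned}
\sup\quad&h(x)^\top\lambda+\rho\,\mathrm e^\top\xi-\mathrm e^\top\eta-\alpha\tau\\
\text{subject to}\quad&\xi\in\Xi,\quad\lambda\in\mathcal D(\xi),\quad\eta\ge0,\quad\tau\ge\|\xi-\hat\xi^{(i)}\|,\\
&\rho(\mathrm e-2\xi)+T_0^\top\lambda+\eta\ge0.
\end{aligned}\tag{7}
$$

A different choice of $\rho$ is given in [11, Theorem 4], namely an optimal multiplier of the constraint $(\mathrm e-2\xi)^\top z+\mathrm e^\top\xi\le0$ at a robust solution and its worst realization. Not every such multiplier gives an exact penalty.

**Example 1 (continued).** The worst realization is $\xi=1$. There $\rho=2$ is an optimal multiplier, since $y\ge2z$ implies $y+2(1-z)\ge2=\mathcal Q(1)$. However, the point $(y,z)=(1/4,1/8)$ shows that $\mathcal Q^2(0)\le1/2<\mathcal Q(0)$. This penalty therefore lowers the value of (2). Theorem 2 gives $\rho=6$, which is the smallest exact parameter in this example.

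### 3.2 Summary and comparison

Table 1 compares the two proofs of Theorem 1. The proof printed in [11] is brief because it quotes both duality theorems. By Corollary 1, a complete proof must account for both. Appendix A does so with a single argument and quotes no theorem.

**Table 1.** Ingredients of the two proofs.

| Ingredient | Proof in [11] | Appendix A |
|---|---|---|
| Wasserstein strong duality | Required, from [2, 5], [12] or LP duality | Obtained as a consequence |
| Strong duality for (1) | Required for every $\xi$ | Obtained as a consequence |
| Source of the multipliers | Two duality theorems | One lemma, proved by comparing ratios |

## 4 Lift-and-Project Relaxations

Take either the linearized representation based on (5) or, under (A3), the penalty representation (7). Relax $\xi\in\Xi$ to $\xi\in[0,1]^M$, and call the resulting value $Z_i^0(x,\alpha)$. Let $v_N$ be the optimal value of (2) with radius $\varepsilon_N$. Let $v_N^0$ be the optimal value of its reformulation with $Z_i^0$ in place of $Z_i$.

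Every lift-and-project relaxation in [11] has a value between $v_N$ and $v_N^0$, so the next result covers all of them.

**Theorem 3 (Asymptotic exactness; cf. [11, Theorem 5]).** *Assume (A1) and (A2). Let the observations be independent with distribution $\mathbb P$, and let $\varepsilon_N\to0$. Then, almost surely, both $v_N$ and $v_N^0$ converge to*

$$
v(\mathbb P):=\inf_{x\in\mathcal X}\big\{c(x)+\mathbb E_{\mathbb P}[\mathcal Q(x,\tilde\xi)]\big\}.
$$

**Proof.** See Appendix B. ∎

The finite sample guarantee in [11, Theorem 1] uses radii of order $\sqrt{N^{-1}\log N}$. These satisfy our hypothesis, although they violate $N\varepsilon_N\to0$.

## 5 Conclusions

The convex hull reformulation follows from one set of multipliers for the extensive form. The multipliers of the cost constraints form a worst-case transport plan. Those of the recourse constraints are second-stage dual solutions weighted by that plan. The penalty reformulation and the asymptotic exactness of the relaxations follow from direct estimates on feasible second-stage decisions.

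## Appendix A: Proof of the main theorem

We need the affine case of Slater's multiplier rule [10]. Its proof is included so that nothing is left to a citation. The comparison of ratios is the familiar one-step argument behind the Hahn–Banach theorem [7].

**Lemma 1.** *Let $f,g_1,\dots,g_m$ be affine functions on a convex set $C$, and suppose that some point of $C$ makes all $g_k$ positive. If $f\ge0$ at every point of $C$ where all $g_k\ge0$, then $f\ge\sum_k\theta_kg_k$ on $C$ for some $\theta\in\mathbb R^m_+$.*

**Proof.** For a single constraint $g$, put

$$
\theta=\inf\{f(u)/g(u):\ u\in C,\ g(u)>0\}\in[0,\infty).
$$

Then $f(w)\ge\theta g(w)$ whenever $g(w)\ge0$. If $g(w)<0<g(u)$, then $g$ vanishes at the convex combination $\frac{g(u)w-g(w)u}{g(u)-g(w)}$. Hence $f$ is nonnegative there, which says that $f(w)/g(w)\le f(u)/g(u)$. Taking the infimum over $u$ and multiplying by $g(w)<0$ gives $f(w)\ge\theta g(w)$ again.

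For $m>1$, apply this case to $g_m$ on the convex set $C\cap\{g_1,\dots,g_{m-1}\ge0\}$. Then apply induction to $f-\theta_mg_m$. ∎

**Proof of Theorem 1.** Fix $x$, and write $b(\xi)=T(x)\xi+h(x)$ and $d_{i\xi}=\|\xi-\hat\xi^{(i)}\|$. Let $V$ and $R$ be the left- and right-hand sides of (4).

We first unpack the definitions. Call a nonnegative array $(p_{i\xi})$, indexed by $[N]\times\Xi$, a *plan* if

$$
\sum_\xi p_{i\xi}=\frac1N\quad(i\in[N]),\qquad\sum_{i,\xi}p_{i\xi}d_{i\xi}\le\varepsilon.
$$

Plans describe the couplings that define $\mathcal P$, with the mass of a repeated observation shared among its copies. Thus $V$ is the supremum of $\sum p_{i\xi}\mathcal Q(x,\xi)$ over all plans. Next, a linear function has the same supremum over a set as over its closed convex hull. Substituting $\Lambda=\lambda\xi^\top$ and the best choice $\tau=d_{i\xi}$ in (3) gives

$$
Z_i(x,\alpha)=\sup\big\{b(\xi)^\top\lambda-\alpha d_{i\xi}:\ \xi\in\Xi,\ \lambda\in\mathcal D(\xi)\big\}. \tag{8}
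$$

Finally, if $y$ is feasible in (1) and $\lambda\in\mathcal D(\xi)$, then $b(\xi)^\top\lambda\le\lambda^\top W(\xi)y\le q(\xi)^\top y$. Hence

$$
b(\xi)^\top\lambda\le\mathcal Q(x,\xi)\qquad\text{for all }\lambda\in\mathcal D(\xi). \tag{9}
$$

Set $v=\max\{V,R\}$. We show that $v\le\min\{V,R\}$.

*Step 1: a common upper bound.* Let $C$ be the cone of variables $\alpha\ge0$, $\sigma_i\in\mathbb R$ and $y_{i\xi}\in\mathcal Y$. On $C$, consider the system

$$
\sigma_i+\alpha d_{i\xi}\ge q(\xi)^\top y_{i\xi},\qquad W(\xi)y_{i\xi}\ge b(\xi)\qquad(i\in[N],\ \xi\in\Xi). \tag{10}
$$

All these inequalities hold strictly if we take each $y_{i\xi}$ to be a large multiple of $y_\xi^+$ and then take each $\sigma_i$ large.

Every solution satisfies $\sigma_i+\alpha d_{i\xi}\ge\mathcal Q(x,\xi)$. Summing against an arbitrary plan gives $\alpha\varepsilon+\frac1N\sum_i\sigma_i\ge V$. By (8) and (9), we also have $\sigma_i\ge Z_i(x,\alpha)$. Therefore every solution satisfies

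$$
\alpha\varepsilon+\frac1N\sum_i\sigma_i\ge v. \tag{11}
$$

In particular $v<\infty$, and $v\ge V>-\infty$ by (A2).

*Step 2: a common lower bound.* Apply Lemma 1 to the implication (10) $\Rightarrow$ (11). It gives multipliers $p_{i\xi}\ge0$ and $\mu_{i\xi}\in\mathbb R^L_+$ for the two families in (10) such that, on all of $C$,

$$
\alpha\Big(\varepsilon-\sum_{i,\xi}p_{i\xi}d_{i\xi}\Big)+\sum_i\sigma_i\Big(\frac1N-\sum_\xi p_{i\xi}\Big)+\sum_{i,\xi}\big(p_{i\xi}q(\xi)-W(\xi)^\top\mu_{i\xi}\big)^\top y_{i\xi}\ \ge\ v-\sum_{i,\xi}b(\xi)^\top\mu_{i\xi}.
$$

The left-hand side is linear and bounded below on the cone $C$, so it is nonnegative there. Taking one variable at a time shows that $p$ is a plan and that

$$
p_{i\xi}q(\xi)-W(\xi)^\top\mu_{i\xi}\in\mathcal Y^*.
$$

If $p_{i\xi}=0$, pairing this vector with $y^+_\xi$ forces $\mu_{i\xi}=0$. If $p_{i\xi}>0$, then $\lambda_{i\xi}:=\mu_{i\xi}/p_{i\xi}$ lies in $\mathcal D(\xi)$. Evaluating the inequality at the origin of $C$ therefore gives

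$$
v\le\sum_{(i,\xi):\ p_{i\xi}>0}p_{i\xi}\,b(\xi)^\top\lambda_{i\xi}. \tag{12}
$$

By (9), this sum is at most $\sum p_{i\xi}\mathcal Q(x,\xi)\le V$. By (8), for every $\alpha\ge0$ it is also at most

$$
\sum_{i,\xi}p_{i\xi}\big(Z_i(x,\alpha)+\alpha d_{i\xi}\big)\le\alpha\varepsilon+\frac1N\sum_iZ_i(x,\alpha),
$$

and so it is at most $R$. Thus $\max\{V,R\}\le\min\{V,R\}$, which proves (4).

*Attainment.* By (12) and (9), the plan $p$ attains $V$. Each $\mathcal D(\xi)$ is closed, and it is bounded because $\lambda\ge0$ and $\lambda^\top W(\xi)y_\xi^+\le q(\xi)^\top y_\xi^+$. At least one of these sets is nonempty by Step 2. Hence the suprema in (8) and (3) are attained, and $Z_i(x,\cdot)$ is a maximum of finitely many affine functions. The objective on the right of (4) thus has finitely many affine pieces. Being bounded below on $[0,\infty)$, it attains its infimum. ∎

## Appendix B: Proofs of the remaining results

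**Proof of Corollary 1.** Apply Theorem 1 with support $\{\xi\}$, the single observation $\xi$ and $\varepsilon=0$. By (8), this is the first assertion. Substituting it into (8) for the original support gives the second. ∎

**Proof of Theorem 2.** For binary $\xi$ and $z\in[0,1]^M$, the factor multiplying $\rho$ in (6) equals $t:=\|z-\xi\|_1$. Taking $z=\xi$ gives $\mathcal Q^\rho\le\mathcal Q$.

Conversely, let $(y,z)$ be feasible in (6). Since $tW_0y^+\ge T_0(\xi-z)$, the point $y+ty^+$ is feasible in (1). Its cost is at most $q(\xi)^\top y+\rho t$. Hence $\mathcal Q\le\mathcal Q^\rho$. ∎

**Proof of Theorem 3.** By the law of large numbers, $\hat{\mathbb P}_N\to\mathbb P$ almost surely. We work on this event.

*Ordering of the values.* We claim that $v(\hat{\mathbb P}_N)\le v_N\le v_N^0$. The first inequality holds because $\hat{\mathbb P}_N\in\mathcal P$. For the linearized representation, the second follows from Theorem 1.

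For the penalty representation, fix $\xi\in\Xi$. Apply Lemma 1 to (6) on the cone $\mathcal Y\times\mathbb R^M_+$, with $f$ equal to the objective minus $\mathcal Q(x,\xi)$. The constraints $W_0y\ge T_0z+h(x)$ and $z\le\mathrm e$ are strictly feasible by (A1). Reading off coefficients as in Step 2, the multipliers $(\lambda,\eta)$ satisfy the constraints of (7) and

$$
h(x)^\top\lambda+\rho\,\mathrm e^\top\xi-\mathrm e^\top\eta\ge\mathcal Q(x,\xi).
$$

By Corollary 1, problem (7) and each of its relaxations have value at least $Z_i(x,\alpha)$. This proves the claim.

*Lower limit.* For $\xi\in\Xi$, choose $\lambda\in\mathcal D(\xi)$, which is possible by Corollary 1. By (9), the function $c+\mathcal Q(\cdot,\xi)$ dominates the real-valued convex function $c+\lambda^\top(T(\cdot)\xi+h(\cdot))$. The latter has an affine minorant, so it is bounded below on $\mathcal X$. Thus $c+\mathcal Q\ge m$ on $\mathcal X\times\Xi$ for some constant $m$.

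For any $t\in(0,1)$, we eventually have $\hat{\mathbb P}_N\ge t\,\mathbb P$ at every point of $\Xi$. Then $v(\hat{\mathbb P}_N)-m\ge t\,(v(\mathbb P)-m)$. Letting $t\to1$ gives $\liminf v_N\ge v(\mathbb P)$.

*Upper limit.* Fix $x$ and, for each $\zeta\in\Xi$, a point $y_\zeta$ feasible in (1) at $(x,\zeta)$. Consider a feasible point of the relaxed problem defining $Z_i^0$, and put $\zeta=\hat\xi^{(i)}$ and $y=y_\zeta$.

In the linearized case, let $E=\Lambda-\lambda\zeta^\top$. Since $\zeta$ is binary, (5) gives $|E_{lj}|\le\bar\lambda_l|\xi_j-\zeta_j|$. Pairing the conic constraint with $y$, and the constraints of (1) with $\lambda$, yields

$$
\langle T(x),\Lambda\rangle+h(x)^\top\lambda\le q(\xi)^\top y+\langle T(x),E\rangle-\sum_j(W_jy)^\top E\,\mathrm e_j.
$$

In the penalty case, we also pair the last constraint of (7) with $\zeta$ and obtain

$$
h(x)^\top\lambda+\rho\,\mathrm e^\top\xi-\mathrm e^\top\eta\le q(\xi)^\top y+\rho\|\xi-\zeta\|_1.
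$$

Because $q$ is affine and $\Xi$ is finite, each right-hand side is at most $q(\zeta)^\top y_\zeta+\kappa\|\xi-\zeta\|$. The constant $\kappa\ge0$ depends on $x$ and the points $y_\zeta$, but not on $N$ or the observations. Since $\|\xi-\zeta\|\le\tau$, it follows that $Z_i^0(x,\kappa)\le q(\zeta)^\top y_\zeta$. Choosing $\alpha=\kappa$ gives

$$
v_N^0\le c(x)+\kappa\varepsilon_N+\sum_{\zeta\in\Xi}\hat{\mathbb P}_N(\zeta)\,q(\zeta)^\top y_\zeta.
$$

Let $N\to\infty$, and then take the infimum over the points $y_\zeta$ and over $x$. This gives $\limsup v_N^0\le v(\mathbb P)$ and completes the proof. ∎
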